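# Global Convergence of Adaptive Sliding Mode Formation Control with a Radial Boundary Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mancini, Tataru, Satoh and Capello proposed an Adaptive Boundary-layer Sliding Mode Control (AB-SMC) law for formation flying. They stated an ultimate bound on its tracking error, assuming bounded trajectories, no disturbance and an unlimited input. We show that, for suitable gains and a non-rotating frame, their law has a periodic orbit that violates this bound. We give a threshold rule that restores global convergence under explicit limits on the frame rate and the disturbance. We then make the boundary layer and the switching test Euclidean. For all gains, every bounded frame rate and every limit on the input of the error system, the resulting law drives the undisturbed error to zero from any initial state and tolerates small disturbances. When the input limit is large enough and the gyroscopic term is cancelled, we determine its disturbance margin and worst-case steady-state error exactly.

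## 1. Introduction

A space interferometer must hold several spacecraft in position with very weak thrusters. High feedback gains give the required accuracy, but saturate the actuators when the error is large. A natural remedy is to lower the gain far from the reference and raise it nearby. Changing a gain can, however, inject energy into the loop, so stability for each frozen gain does not imply stability of the adaptive system.

### 1.1. Mission Context

The motivating mission is SILVIA, which calls for submillimeter control of a 100 m triangular formation in low Earth orbit [1]. Port-Hamiltonian error models for such formations were developed in [2, 3].

Mancini, Tataru, Satoh and Capello [1] combined this model with a boundary layer [4] of width $\sigma$, a control gain $k$, and a sliding manifold of variable slope $K\in[\underline K,\overline K]$. The slope decreases while the position error $\bar q$ exceeds a threshold $Q$ (the coarse phase) and increases otherwise (the fine phase). Their main result, [1, Theorem 3], assumes that the trajectories are bounded and that $k$ dominates a trajectory-dependent rotation term. For $Q=2\sqrt3\sigma/\underline K$, it asserts a transition to the fine phase and convergence to the set $\|\bar q\|_\infty\le2\sqrt3\sigma/\overline K$. Its proof treats the two phases separately and does not exclude repeated returns to the coarse phase.

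Much is known for constant gains. Nested saturations stabilize integrator chains globally [5], whereas saturated linear feedback of a double integrator is not input-to-state stable even for small disturbances [6]. Chitour [7, Proposition 10 and Remark 13] gives a strict Lyapunov function for a multidimensional double integrator with one radial saturation. Unit-vector control with saturating actuators is studied in [8], and energy-based sliding mode control in [9].

For variable gains, the adaptive boundary-layer law of [10] avoids a priori state bounds, but it keeps the sliding surface fixed and does not limit the input. In variable impedance control, stability is usually obtained by restricting the rate of gain variation [11] or by adding an energy tank [12]. To our knowledge, no earlier result covers a slope that adapts arbitrarily fast inside two nested saturations.

### 1.2. Proposed Control Framework and Main Contributions

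We first study the law of [1] without changing it. Proposition 1 constructs a periodic orbit, for a non-rotating frame and widely separated gains, that meets the assumptions of [1, Theorem 3] and never approaches the asserted set. Theorem 1 gives conditions on the data alone under which every solution stays in the fine phase after a finite time. They require a threshold of order $\max\{\sigma,k\}/\underline K$, together with explicit limits on the frame rate $W$ and the disturbance level $D$.

The main result, Theorem 2, concerns a *radial* AB-SMC. This law has the same parameters, uses Euclidean norms, and limits the input of the error system to a level $U$.

| | [1, Theorem 3] | Theorem 2(A) | Theorem 2(B) |
|---|---|---|---|
| Bounded trajectories | assumed | proved | proved |
| Input limit | none | any $U>0$ | $U\ge6k\overline K$, or none |
| Rotation and disturbance | trajectory-dependent condition, $D=0$ | any $W$, small $D$ | $D+4kW<D^*$ |
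| Fine phase eventually permanent | can fail | yes, with a time bound | yes |
| Final error for $D=0$ | at most $2\sqrt3\sigma/\overline K$ (asserted) | $0$ | $0$ |

Here $D^*=2k\underline K\min\{1,\underline KQ/\sigma\}$. In case (B) with the gyroscopic term cancelled, $D^*$ is the exact disturbance margin, and the worst-case final error is exactly $\sigma D/(2k\overline K^2)$. The lower slope thus fixes the margin and the upper slope fixes the accuracy, whatever the adaptation rate.

The proofs use the classical tools of potential energy shaping [13] and position–velocity cross terms [14]. The additional ingredient is a construction of Lyapunov functions that the adaptation cannot increase (Lemma 2).

Section 2 recalls the model. Section 3 contains the control laws and their analysis. Section 4 evaluates the results on mission data, and Section 5 concludes.

## 2. Spacecraft Relative Dynamics

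Throughout, $|\cdot|$ is the Euclidean norm. Let $T(t)\in SO(3)$ map the chief's local orbital frame to the inertial frame, with $\dot T=T\omega_c^\times$. The inertial position of a deputy and its reference satisfy
$$\ddot{\mathbf r}=g(\mathbf r)+T(u+\bar d),\qquad \ddot{\mathbf r}^d=g(\mathbf r^d)+Tu^d .$$
Here $g$ is the gravity field including $J_2$, $u$ is the thrust acceleration, $u^d$ is its nominal value, and $\bar d$ is a disturbance. Define $\bar q=\mathbf r-\mathbf r^d$, $\bar p=T^\top(\dot{\mathbf r}-\dot{\mathbf r}^d)$, and a new input $\bar u$ by
$$u=u^d+\bar u+\omega_c\times\bar p-T^\top\big(g(\mathbf r)-g(\mathbf r^d)\big).\tag{1}$$
This gives the error system of [1, 2] with a disturbance added:
$$\dot{\bar q}=T(t)\bar p,\qquad \dot{\bar p}=\bar u+\bar d.\tag{2}$$

The only standing assumption concerns exogenous signals.

**Hypothesis 1.** The signals $\omega_c$ and $\bar d$ are measurable, with $|\omega_c(t)|\le W$ and $|\bar d(t)|\le D$ for all $t\ge t_0$.

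We mostly use the inertial variables $x=\bar q$, $v=T\bar p$, $\omega=T\omega_c$ and $d=T\bar d$, for which
$$\dot x=v,\qquad \dot v=\omega\times v+T\bar u+d.\tag{3}$$
We call $\omega\times v$ the gyroscopic term, and write $\rho=|x|$ and $N=|x|+|v|$. For a vector $y\ne0$ we set $\hat y=y/|y|$. If $y=0$, then $\hat y$ is any unit vector.

## 3. Control Methodology

We define the two laws and analyse their common fine phase. We then treat the componentwise law of [1], and finally the radial law.

### 3.1. Preliminaries

Fix arbitrary $k,\sigma,\eta,Q>0$ and $\mathcal K=[\underline K,\overline K]$ with $0<\underline K<\overline K$. Put $b=2k$ and $a=b/\sigma$. The sliding variable and its inertial form are
$$S=KT^\top\bar q+\bar p,\qquad s=TS=Kx+v.\tag{4}$$
The *componentwise law* of [1] is
$$\bar u=-K\bar p-bK\operatorname{sat}_\sigma(S),\tag{5}$$
where $\operatorname{sat}_\sigma(S)$ has components $S_i/\max\{\sigma,|S_i|\}$. The *radial law* is
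$$\bar u=-\Pi_U\Big(K\bar p+bK\frac{S}{\max\{\sigma,|S|\}}\Big),\tag{6}$$
where $\Pi_U$ is the projection onto the Euclidean ball of radius $U\in(0,\infty]$.

Both laws use the adaptation of [1]:
$$\dot K=\operatorname{Proj}_{\mathcal K}\big(\eta(\overline K-K)-\gamma h_Q\|\bar q\|_\bullet^2\big),\qquad \gamma=\eta(\overline K-\underline K)/Q^2 .\tag{7}$$
The norm $\|\cdot\|_\bullet$ is the maximum norm for (5) and the Euclidean norm for (6). The projection stops $K$ at the endpoints of $\mathcal K$. The switch $h_Q$ equals $1$ for $\|\bar q\|_\bullet>Q$ and $0$ for $\|\bar q\|_\bullet<Q$. At the threshold it may take any value in $[0,1]$.

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Uniqueness is not needed, and linear growth excludes finite escape. From (7),
$$\dot K=\eta(\overline K-K)\ge0\ \text{ if }\|x\|_\bullet<Q,\qquad \dot K\le0\ \text{ if }\|x\|_\bullet>Q.\tag{8}$$

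We say that a solution **settles** at time $t_*$ if, for all $t\ge t_*$, we have $\rho<Q$ and no saturation in the control law is active. Such a solution remains in the fine phase and in the boundary layer. For either law it then obeys
$$\dot x=v,\qquad \dot v=\omega\times v-(1+a)Kv-aK^2x+d,\qquad \dot K\ge0.\tag{9}$$

**Lemma 1.** *There are $C_1\ge1$ and $c_1>0$, depending only on $a$, $\mathcal K$ and $W$, such that*
$$N(t)\le C_1e^{-c_1(t-t_1)}N(t_1)+C_1D\tag{10}$$
*whenever (9) holds on $[t_1,t]$. Moreover, a solution that settles has the following properties.*

1. *$K\to\overline K$ exponentially. If $D=0$, then $(\bar q,\bar p)\to0$ exponentially.*
2. *If $W<\overline K$, then*
$$\limsup_{t\to\infty}|\bar q(t)|\le\frac{\sigma D}{2k\overline K(\overline K-W)}.\tag{11}$$
3. *If $d$ is constant, then $\bar q\to\sigma d/(2k\overline K^2)$.*

*Proof.* Let $E=|v|^2/(2K^2)+a|x|^2/2+\varepsilon\,x\cdot v$. Since $\dot K\ge0$,
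$$\dot E\le-\Big(\frac{1+a}{\overline K}-\varepsilon\Big)|v|^2-\varepsilon a\underline K^2|x|^2+\varepsilon\big(W+(1+a)\overline K\big)|x||v|+\big(\underline K^{-2}|v|+\varepsilon|x|\big)D .$$
For small $\varepsilon>0$, the quadratic part is negative definite and $E$ is comparable to $N^2$. Hence $\dot E\le-2c_1E+CD\sqrt E$ for some constants $c_1,C>0$, which gives (10). Item 1 follows from (8) and (10).

For item 2, let $\lambda_1\le\lambda_2$ be the numbers $\overline K$ and $a\overline K$ in increasing order, and set $\xi=v+\lambda_1x$. The solution is bounded and $K\to\overline K$, so
$$\dot x=-\lambda_1x+\xi,\qquad \dot\xi=-\lambda_2\xi+\omega\times\xi-\lambda_1\omega\times x+d+o(1).$$
With $X=\limsup\rho$, we obtain $\lambda_1X\le\limsup|\xi|\le(D+\lambda_1WX)/\lambda_2$. Since $\lambda_1\lambda_2=a\overline K^2$ and $\lambda_2\ge\overline K$, this gives (11).

For item 3, the pair $(x-d/(a\overline K^2),v)$ satisfies (9) with the input $(1-K^2/\overline K^2)d$, which tends to zero. Apply (10) from arbitrarily late initial times. ∎

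It remains to decide when solutions settle.

### 3.2. Componentwise AB-SMC and Error Analysis

Under (5), each short visit to the fine phase acts as an impulse on all three axes. The impulse that brakes one axis accelerates the other two, and this exchange can repeat forever.

**Proposition 1.** *Let $T\equiv I_3$ and $\bar d=0$. Fix $c>0$ and take*
$$k=\tfrac12,\quad Q=1,\quad \underline K=\varepsilon,\quad \sigma=\varepsilon/c,\quad \overline K=\varepsilon^{-2},\quad \eta=\varepsilon^{-4},$$
*so that $Q=c\sigma/\underline K$. For every sufficiently small $\varepsilon>0$, the system (2), (5), (7) has a periodic solution that alternates between the two phases and satisfies $\|\bar q(t)\|_\infty=1+O(\varepsilon)$ uniformly in $t$.*

*Proof.* The equations are (7) together with
$$\dot x=v,\qquad \dot v=-K\big(v+\operatorname{sat}_\sigma(Kx+v)\big).$$
They commute with the map $\Sigma(y_1,y_2,y_3)=(-y_3,y_1,y_2)$, and $\Sigma^6=I_3$. It suffices to construct one sixth of the orbit.

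1\. (*Shooting problem*) Take seven unknowns $(\lambda,\tau,\xi_2,\xi_3,\nu_1,\nu_2,\nu_3)$ in a compact set on which
$$0<\lambda<1,\qquad \tau>0,\qquad \nu_1>0,\qquad \xi_2+\tau\nu_2>0>\xi_3+\tau\nu_3 .$$
Start from $x(0)=(1,\xi_2,\xi_3)$ and $v(0)=(\varepsilon\nu_1,\nu_2,\nu_3)$, and prescribe $K$ on two consecutive arcs.

- On the *coarse arc* $[0,\tau]$, let $K=\max\{\underline K,\tilde K\}$, where $\dot{\tilde K}=-\eta(\tilde K-\underline K)-\gamma(x_1^2-1)_+$ and $\tilde K(0)=K_0$.
- On the *fine arc*, let $K$ start from $\underline K$ and obey $\dot K=\eta(\overline K-K)$ until its integral over the arc equals $\ln(1/\lambda)$. Its final value depends only on $\lambda$ and $\varepsilon$, and defines $K_0$.

With $(x_f,v_f)$ the final state, define the continuous map
$$\Psi_\varepsilon=\big(\Sigma x_f-x(0),\ \Sigma v_f-v(0),\ (x_1(\tau)-1)/\varepsilon\big)\in\mathbb R^7 .$$

2\. (*Limit as $\varepsilon\to0$*) All estimates below are uniform in the unknowns. The velocities are bounded, since $|v_i|\le\max\{1,|v_i(0)|\}$.

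On the coarse arc, $0\le K-\varepsilon\le\varepsilon^{-2}e^{-\eta t}$, so $v(t)=v(0)+O(\varepsilon t+\varepsilon^2)$. In particular $v_1\ge\varepsilon\nu_1/2$ on $[0,\varepsilon]$. Since $\gamma\sim\varepsilon^{-6}$,
$$\gamma\int_0^\varepsilon(x_1^2-1)\,dt\ge\gamma\nu_1\varepsilon^3/2>\overline K .$$
Thus $K=\underline K$ on $[\varepsilon,\tau]$. There, $Z_\varepsilon=(x_1-1)/\varepsilon$ satisfies
$$\ddot Z_\varepsilon=-\varepsilon\dot Z_\varepsilon-\operatorname{sat}_1\big(c(1+\varepsilon Z_\varepsilon+\dot Z_\varepsilon)\big).$$
By Gronwall's inequality, $Z_\varepsilon$ converges in $C^1[0,\tau]$ to the solution $Z(\cdot\,;\nu_1)$ of
$$\ddot Z=-\operatorname{sat}_1\big(c(1+\dot Z)\big),\qquad Z(0)=0,\quad\dot Z(0)=\nu_1.\tag{12}$$
This solution has $\dot Z>-1$, so it is strictly concave.

The fine arc lasts $O(\varepsilon^2)$. On it, $K$ exceeds any fixed constant after a time $O(\varepsilon^6)$, and from then on $\operatorname{sat}_\sigma(Kx+v)=(1,1,-1)$. Therefore
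$$x_f=x(\tau)+O(\varepsilon^2),\qquad v_f=\lambda v(\tau)-(1-\lambda)(1,1,-1)+o(1).$$
It follows that $\Psi_\varepsilon$ converges uniformly to a map $\Psi_0$, whose zeros are given by
$$\begin{gathered}\nu_2=\lambda-1,\qquad \nu_3=\lambda\nu_2+\lambda-1,\qquad \lambda\nu_3+1-\lambda=0,\\ \xi_2=1,\qquad \xi_3=\xi_2+\tau\nu_2,\qquad \xi_3+\tau\nu_3=-1,\qquad Z(\tau;\nu_1)=0.\end{gathered}\tag{13}$$

3\. (*Existence of a zero*) The first three equations reduce to $(\lambda-1)(\lambda^2+\lambda-1)=0$. Successive elimination shows that the first six have the unique, nondegenerate solution
$$\lambda=\tfrac{\sqrt5-1}2,\quad \nu_2=-\lambda^2,\quad \nu_3=-\lambda,\quad \tau=2,\quad \xi_2=1,\quad \xi_3=\sqrt5-2 .$$
By (12), $Z(2;\nu_1)$ is strictly increasing in $\nu_1$, negative at $\nu_1=0$, and positive at $\nu_1=2$. So (13) has exactly one solution.

Take a small box around it. Deforming $Z(\tau;\nu_1)$ into $Z(2;\nu_1)$ creates no new zero and turns $\Psi_0$ into a product map of Brouwer degree $\pm1$. Hence $\Psi_\varepsilon$ has a zero in the box for small $\varepsilon$. These zeros tend to the solution of (13).

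4\. (*Consistency with the switch*) Fix such a zero. The limit $Z$ is strictly concave and vanishes at $0$ and $2$, while $Z_\varepsilon(0)=Z_\varepsilon(\tau)=0$. Convergence in $C^1$ gives $x_1>1$ on $(0,\tau)$ and $v_1(\tau)<0$.

On the fine arc, $x$ is close to $(1,\sqrt5-2,-1)$. Whenever $v_i=0$, the sign of $\dot v_i$ is opposite to that of $x_i$. Thus $v_1$ stays negative. Likewise $v_3$ can cross zero only upwards, and it ends at $-\varepsilon\nu_1<0$, so it is negative throughout. Hence $x_1$ decreases from $1$ and $x_3$ decreases to $-1$. This gives $\|x\|_\infty<1$ in the interior of the fine arc.

It also gives $\xi_2=(x_f)_1<1$ and $x_3(\tau)>-1$. On the coarse arc $x_2$ and $x_3$ decrease, so they stay in $(-1,1)$, and $\|x\|_\infty=x_1>1$ on $(0,\tau)$.

The prescribed $K$ therefore solves (7), and it ends at its initial value $K_0$. Six symmetric copies of the two arcs form the periodic solution. ∎

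**Remark 1.** Take $c=2\sqrt3$. The rotation term vanishes, and all solutions are bounded by step 1 of the next proof. The assumptions and tuning rules of [1, Theorem 3] therefore hold. The asserted final bound is $\varepsilon^3$, yet the error stays near $1$. As a convergence statement, that theorem needs a further condition, and changing the constant $2\sqrt3$ does not provide one.

A threshold that also scales with $k$ is sufficient.

**Theorem 1.** *Assume Hypothesis 1 and let $\ell=\max\{\sigma,\,2(1-\ln2)k\}$. Suppose that*
$$W\le\frac{k\underline K}{2\sigma+30k},\qquad D\le\frac{k\underline K}2,\qquad(\underline K-2\sqrt3\,W)\,Q>\sqrt3\Big(\ell+\frac{2D}{\underline K}\Big).\tag{14}$$
*Then, for all $\eta>0$ and $\overline K>\underline K$, every solution of (2), (5), (7) settles. In particular it satisfies (11), and its error tends to zero exponentially if $D=0$.*

*Proof.* Write $e=T^\top\bar q$, $p=\bar p$ and $\delta=D/\underline K\le b/4$. Then
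$$\dot e=p+n,\qquad \dot p=-K\big(p+b\operatorname{sat}_\sigma(S)\big)+\bar d,\qquad n=\dot T^\top\bar q,\quad |n|\le W\rho .$$

1\. (*Boundedness*) The equation for $p$ gives $\limsup|p_i|\le b+\delta$ and $\limsup|p|\le\sqrt3b+\delta<2b$. Consider times late enough that $|p|\le2b$. Since $S_i\operatorname{sat}_\sigma(S_i)\ge|S_i|-\sigma/4$,
$$Ke\cdot\operatorname{sat}_\sigma(S)\ge|S|-\sigma-\sqrt3|p|\ge K\rho-\sigma-6b .$$
For $\rho\ge\rho_1:=2(\sigma+10b)/\underline K$, equation (3) and $W\le\underline K/30$ give
$$\ddot\rho\le\frac{|v|^2}\rho+\hat x\cdot\dot v\le-K\dot\rho-bK+\frac{b(\sigma+10b)}\rho+2bW+D\le-K\Big(\dot\rho+\frac b8\Big).$$
On an interval that starts at $t_1$ and on which $\rho\ge\rho_1$, it follows that
$$\dot\rho\le\tfrac{17}8b\,e^{-\underline K(t-t_1)}-\tfrac b8\le2b\,e^{-\underline K(t-t_1)} .$$
Every such interval is therefore finite, and $\rho$ rises by at most $2b/\underline K$ on it. Thus $X:=\limsup\rho\le(2\sigma+44k)/\underline K$. By (14), $WX<3b/4$, so $WX+\delta<b$.

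2\. (*Overshoot on each axis*) Fix $\mu\in(WX,b-\delta)$. For large $t$ we have $|n_i|\le\mu'$ for some $\mu'<\mu$. Define the $C^1$ function
$$G(r)=\int_{-\mu}^{\max\{r,-\mu\}}\frac{\theta+\mu}{\theta+b-\delta}\,d\theta\ \le\ (r+\mu)_+ .$$
With $m=\mu+\delta$,
$$G(b+\delta)=b+m-(b-m)\ln\frac{2b}{b-m}\le(1-\ln2)b+2m .$$
Fix $L>\ell+2m$, so that $G(p_i)<L$ for large $t$. Put $B=\underline Ke_i+G(p_i)$ and suppose $B\ge L$. Then $e_i>0$.

If $p_i\le-\mu$, then $\dot B=\underline K(p_i+n_i)\le-\underline K(\mu-\mu')$. If $p_i>-\mu$, then
$$S_i\ge\underline Ke_i+p_i\ge L-\mu>\sigma .$$
In this case $\dot p_i\le-\underline K(p_i+b-\delta)$, and again $\dot B\le-\underline K(\mu-\mu')$.

Consequently $\underline Ke_i\le B\le L$ for all large $t$. The same argument applies to $-e_i$. Letting $L\downarrow\ell+2m$ and $\mu\downarrow WX$ yields
$$\underline KX\le\sqrt3(\ell+2WX+2\delta).$$
By (14), $X<Q$.

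3\. (*Boundary layer*) Now (8) gives $\dot K\to0$. Moreover,
$$\dot S_i=-bK\operatorname{sat}_\sigma(S_i)+Kn_i+\bar d_i+\dot Ke_i .$$
While $|S_i|\ge\sigma$, the derivative of $|S_i|$ is at most $-\underline K(b-WX-\delta)+o(1)$. Hence $\|S\|_\infty\le\sigma$ for all large $t$, and the solution settles. The remaining claims follow from Lemma 1. ∎

If $k\le3.25\,\sigma$ and $W$ and $D$ are small enough, the threshold $2\sqrt3\sigma/\underline K$ of [1] already satisfies (14).

### 3.3. AB-SMC with Radial Boundary Layer

Define $\varphi(r)=\min\{b,ar\}$ and $\Phi(s)=\Pi_b(as)=\varphi(|s|)\hat s$. Under the radial law, (3) becomes
$$\dot v=\omega\times v-F+d,\qquad F=\Pi_U(w),\qquad w=K\big(v+\Phi(s)\big).\tag{15}$$
At $v=0$ the force $F$ equals $f\hat x$, where
$$f(\rho,K)=\min\{U,\,K\varphi(K\rho)\}$$
is nondecreasing in both arguments.

The next lemma labels each level curve of a frozen-gain Lyapunov function by the point where it meets $\rho=Q$. With this labelling, the adaptation can only lower the function.

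**Lemma 2.** *Let $J(\rho,Y,K)$ be locally Lipschitz on $[0,\infty)\times\mathbb R\times\mathcal K$, bounded for bounded $\rho$, and nondecreasing in $K$, with $\partial_YJ$ continuous. Define $V(\rho,Y,K)=\psi(Q)$, where*
$$\psi'(r)=-J(r,\psi(r),K),\qquad\psi(\rho)=Y .$$
*Then $V$ is locally Lipschitz, and $\partial_YV$ is positive and continuous. Along any solution of (2), (6), (7), and for any locally absolutely continuous $Y(t)$,*
$$\dot V\le\partial_YV\,\big(\dot Y+J\dot\rho\big).\tag{16}$$

*Proof.* Dependence of solutions on initial data and parameters shows that $V$ is locally Lipschitz, with
$$\partial_YV=\exp\Big(-\int_\rho^Q\partial_YJ(r,\psi(r),K)\,dr\Big),\qquad\partial_\rho V=J\,\partial_YV .$$
Both derivatives are continuous in $(\rho,Y,K)$.

By scalar comparison, $V$ is nonincreasing in $K$ when $\rho<Q$ and nondecreasing in $K$ when $\rho>Q$. It does not depend on $K$ when $\rho=Q$. In all three cases, (8) gives
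$$V(\rho(t),Y(t),K(t+h))\le V(\rho(t),Y(t),K(t))$$
for small $h>0$. The rest of the increment of $V$, taken with $K$ frozen at $K(t+h)$, equals $h\,\partial_YV(\dot Y+J\dot\rho)+o(h)$ at almost every $t$. ∎

The two nested saturations also preserve damping. Put
$$\Delta=F-f\hat x,\qquad P=v\cdot\Delta,\qquad v_\perp=v-(\hat x\cdot v)\hat x,\qquad\kappa=\min\{\underline K,\,U/(3b)\}.$$

**Lemma 3.** *One always has $P\ge0$. In addition:*

1. *If $|v|\ge2b$, then $\hat v\cdot F\ge\kappa b$.*
2. *If $|v|\le2b$, then $P\ge\frac\kappa2|v_\perp|^2$ and $|\Delta|^2\le2(1+a)\overline KP$.*
3. *If $|v|\le2b$ and $K\varphi(K\rho)\le U/2$, then $P\ge\frac\kappa2|v|^2$.*

*Proof.* Write $F=\lambda w$, where $\lambda=\min\{1,U/|w|\}$, with $\lambda=1$ if $w=0$. If $|v|\ge2b$, then
$$\hat v\cdot w\ge K(|v|-b)\ge\max\{Kb,\,|w|/3\},$$
which proves item 1.

For arbitrary $v$, set $f_1=K\varphi(K\rho)$, $\Delta_1=w-f_1\hat x$ and $\Delta_2=w-|w|\hat x$. We have $\Delta_1=K(v+j)$ with $j=\Phi(Kx+v)-\Phi(Kx)$. Projections onto convex sets are firmly nonexpansive, so $|j|^2\le a\,v\cdot j\le a^2|v|^2$. Hence
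$$v\cdot\Delta_1\ge K|v|^2,\qquad|\Delta_1|^2\le(1+a)K\,v\cdot\Delta_1 .$$

Next, $w=Ax+Bv$ for scalars $A\ge0$ and $B\in[K,(1+a)K]$. Therefore
$$B\,v\cdot\Delta_2=(|w|+A\rho)(|w|-w\cdot\hat x)\ge\tfrac12|\Delta_2|^2\ge\tfrac12B^2|v_\perp|^2 .$$

The number $f/\lambda$ lies between $f_1$ and $|w|$. Indeed, it equals $\min\{U,f_1\}$ if $|w|\le U$, and $|w|\min\{1,f_1/U\}$ otherwise. Thus $\Delta=\lambda(\theta\Delta_1+(1-\theta)\Delta_2)$ for some $\theta\in[0,1]$. The preceding estimates and convexity give
$$P\ge\lambda K\Big(\theta|v|^2+\frac{1-\theta}2|v_\perp|^2\Big)\ge0,\qquad|\Delta|^2\le2(1+a)KP .$$

If $|v|\le2b$, then $|w|\le3Kb$ and so $\lambda K\ge\kappa$. This proves item 2. Suppose also that $f_1\le U/2$. If $|w|\le U$, we may take $\theta=1$. Otherwise $\theta=|w|(1-f_1/U)/(|w|-f_1)\ge1/2$. This proves item 3. ∎

We can now state the main theorem. It involves the unsaturated restoring force at the threshold for the lowest slope,
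$$D^*=\underline K\,\varphi(\underline KQ)=2k\underline K\min\{1,\,\underline KQ/\sigma\}.\tag{17}$$

**Theorem 2.** *Consider the radial AB-SMC (2), (6), (7) under Hypothesis 1, with arbitrary $k,\sigma,\eta,Q>0$ and $0<\underline K<\overline K$.*

**(A)** *(Arbitrary input limit) For every $U\in(0,\infty]$ and every $W<\infty$ there are $D_0,C>0$, depending only on $W$ and the controller parameters, with the following property. If $D\le D_0$, every solution settles at a time*
$$t_*\le t_0+C\big(1+|\bar q(t_0)|+|\bar p(t_0)|^2\big).$$
*If $D=0$, the zero error is globally asymptotically stable and locally exponentially stable.*

**(B)** *(Large disturbances) If $U\ge6k\overline K$ and $D+4kW<D^*$, then every solution settles and satisfies (11).*

**(C)** *(Converse) If $D>D^*$, then for every $U$ and every $T(\cdot)$ there are an admissible disturbance and a solution that remains in the coarse phase forever.*

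*Proof.* 1. (*Speed bound*) If $D<\kappa b$, item 1 of Lemma 3 gives $\frac d{dt}|v|\le-(\kappa b-D)$ while $|v|\ge2b$. Thus $|v|\le2b$ from some time $t_1$ onwards. If $D\le\kappa b/2$, we can take
$$t_1-t_0\le\frac{2|v(t_0)|}{\kappa b},\qquad\rho(t_1)\le\rho(t_0)+\frac{2|v(t_0)|^2}{\kappa b}.\tag{18}$$
Steps 2 to 5 concern times $t\ge t_1$.

2\. (*Part A*) Apply Lemma 2 with $J=f$ and $Y=|v|^2/2$. It yields the energy
$$H=\tfrac12|v|^2+\int_Q^\rho f(r,K)\,dr,\qquad\dot H\le-P+v\cdot d.\tag{19}$$
To make the decrease strict, set
$$\rho_0=\min\Big\{\frac\sigma{\overline K},\frac U{2a\overline K^2}\Big\},\qquad f_0=a\underline K^2\rho_0,\qquad\chi=\frac x{\max\{\rho,\rho_0\}} .$$
Then $f\ge f_0|\chi|$, and item 3 of Lemma 3 applies when $\rho\le\rho_0$.

We have $\dot\chi\cdot v\le|v|^2/\rho_0$ for $\rho\le\rho_0$, and $\dot\chi\cdot v=|v_\perp|^2/\rho$ for $\rho>\rho_0$. In both cases $\dot\chi\cdot v\le2P/(\kappa\rho_0)$. Lemma 3 and Young's inequality give
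$$\frac d{dt}(\chi\cdot v)\le\frac{2P}{\kappa\rho_0}-f_0|\chi|^2+|\chi|\big(W|v_\perp|+|\Delta|\big)+D\le MP-\frac{f_0}2|\chi|^2+D,$$
where
$$M=\frac2{\kappa\rho_0}+\frac2{f_0}\Big(\frac{W^2}\kappa+(1+a)\overline K\Big).$$
Hence $H_1=2MH+\chi\cdot v$ satisfies
$$\dot H_1\le-MP-\tfrac12f_0|\chi|^2+(4Mb+1)D.\tag{20}$$

Choose $r_1>0$ such that $N\le r_1$ implies $\rho<Q$, $|s|<\sigma$ and $|w|<U$ for all $K\in\mathcal K$. Put $r_0=r_1/(3C_1)$. If $D\le r_0$ and $N(t_*)\le r_0$, then (10) gives $N\le2r_1/3$ for as long as $N\le r_1$. By continuity, the solution settles at $t_*$.

If instead $N>r_0$, then either $\rho\ge\min\{\rho_0,r_0/2\}$, or else $\rho<\rho_0$ and $|v|>r_0/2$. Therefore
$$MP+\tfrac12f_0|\chi|^2\ge2c_0:=\min\Big\{\frac{f_0}2,\ \frac{f_0r_0^2}{8\rho_0^2},\ \frac{M\kappa r_0^2}8\Big\}.$$
Set $D_0=\min\{\kappa b/2,\ r_0,\ c_0/(4Mb+1)\}$. For $D\le D_0$, (20) gives $\dot H_1\le-c_0$ until $N\le r_0$.

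Since $0\le f\le b\overline K$, we have $-b\overline KQ\le H\le2b^2+b\overline K\rho$. Also $|\chi\cdot v|\le2b$. Together with (18), these bounds give the estimate for $t_*$. The stability statement follows from (10).

3\. (*Part B: a force inequality*) Here $\kappa=\underline K$ and $D<b\underline K$, so step 1 applies. After $t_1$ we have $|w|\le3b\overline K\le U$, so $F=w$. Also $f=K\varphi(K\rho)$. Put $\tilde d=d+\omega\times v$, so that
$$|\tilde d|\le\tilde D:=D+2bW<D^* .$$

Choose the unit of time so that $\underline K=1$. Then $K\ge1$ and $D^*=\varphi(Q)$. Pick $0<\varepsilon<Q'<Q$ such that
$$D':=\vartheta^2\varphi(Q')>\tilde D,\qquad\text{where }\vartheta=1-\varepsilon/Q' .$$
Define
$$y=x+v,\qquad R=|y|,\qquad z=s/K,\qquad m=\max\{\rho,|z|\}.$$
The point $z$ is a convex combination of $x$ and $y$, so $m\le\max\{\rho,R\}$.

Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon^2,\infty)$. We claim that $m>Q'$ implies
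$$K\,y\cdot\Phi(s)-\zeta(R^2-K^2\rho^2)\,f\,\hat x\cdot v\ \ge\ D'\max\{R,\tfrac34Q'\}.\tag{21}$$
We estimate the left side with $\zeta$ replaced by $0$, and then by $1$.

Suppose first that $m>Q'$ and $R\ge K\rho$. Then $R\ge m>Q'$. Since $s=y+(K-1)x$, we have $|s|\ge\rho$. Also $|s|\ge|z|$, so $|s|>Q'$. Moreover $|s-y|\le(1-1/K)R$, which gives
$$2\,y\cdot s=|s|^2+R^2-|s-y|^2\ge|s|^2+R^2/K^2\ge2|s|R/K .$$
Thus
$$K\,y\cdot\Phi(s)\ge\varphi(Q')R\qquad\text{if }m>Q'\text{ and }R\ge K\rho.\tag{22}$$

Now let $\mathcal E=K\,y\cdot\Phi(s)-f\,\hat x\cdot v$ at an arbitrary state. The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. So there are $\alpha,\beta\ge0$ such that $\varphi(r)=\alpha r+\beta$ at both $r=|s|$ and $r=K\rho$. Then
$$\mathcal E=K\alpha\,(y\cdot s-Kx\cdot v)+K\beta\,(y\cdot\hat s-\hat x\cdot v).$$
The two brackets satisfy
$$y\cdot s-Kx\cdot v=R^2-x\cdot y+K\rho^2\ge\rho\max\{R,\tfrac34K\rho\},$$
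$$y\cdot\hat s-\hat x\cdot v=\rho+\big(|s|+(K-1)\rho\big)(1-\hat s\cdot\hat x)\ge\rho .$$
Consequently
$$\mathcal E\ge\varphi(K\rho)\min\big\{K\rho,\ \max\{R,\tfrac34K\rho\}\big\}.\tag{23}$$

For $m>Q'$, the claim now follows in three cases.

- If $R\le K\rho$, then $\zeta=1$ and $K\rho\ge m>Q'$, so (23) gives (21).
- If $R>K\rho$ and $\zeta=0$, then (22) gives (21).
- If $R>K\rho$ and $\zeta>0$, then $R>Q'$ and $K\rho>R-\varepsilon\ge\vartheta R$. By (23) and concavity, $\mathcal E\ge\varphi(\vartheta Q')\,\vartheta R\ge D'R$. A convex combination with (22) gives (21).

4\. (*Part B: coarse phase*) Apply Lemma 2 with $Y=R^2/2$ and
$$J(\rho,Y,K)=(K-1)\rho+\zeta(2Y-K^2\rho^2)\,f(\rho,K).$$
This function is nonnegative and nondecreasing in $K$, and it has the required regularity. Since $\dot y=-(K-1)v-K\Phi(s)+\tilde d$,
$$\dot Y+J\dot\rho=-(K-1)|v|^2-\big(K\,y\cdot\Phi(s)-\zeta f\,\hat x\cdot v\big)+y\cdot\tilde d .$$
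By (16) and (21),
$$\dot V\le-\tfrac34Q'(D'-\tilde D)\,\partial_YV\qquad\text{while }m>Q'.\tag{24}$$

Suppose that $m>Q'$ for all $t\ge t_1$. Then $V\le V_1$ for some constant $V_1>0$. Put $r_2=\max\{Q,\sqrt{2V_1}\}$. Whenever $\rho>r_2$, the curve $\psi$ of Lemma 2 satisfies $0\le\psi\le V_1$ on $[Q,\rho]$, because $J\ge0$. On $[r_2,\rho]$ we therefore have $\zeta=1$ and $J\ge\varphi(Q)$ along this curve. It follows that $\rho\le r_2+V_1/\varphi(Q)$.

The state thus stays in a compact set, on which $V$ is bounded and $\partial_YV$ has a positive minimum. This contradicts (24). Hence $m\le Q'$ at some time.

5\. (*Part B: fine phase*) While $\rho<Q$ we have $\dot K\ge0$, and
$$\dot x=K(z-x),\qquad\dot z=-\Phi(Kz)+\frac{\tilde d}K-\frac{\dot K}K(z-x).$$
Suppose $Q'\le m<Q$. If $\rho=m$, the first equation gives $\dot\rho\le0$. If $|z|=m$, the second gives $\frac d{dt}|z|\le-\varphi(Q')+\tilde D<0$. So once $m\le Q'$ holds, it holds forever.

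By (8), it follows that $\dot K\to0$. Finally,
$$\dot s=-K\Phi(s)+\tilde d+\dot Kx,\qquad\tilde D<b\le Kb,$$
so $|s|\le\sigma$ for all large $t$. The solution settles. In the original units, $4kW<D^*$ implies $W<\underline K/2$, so Lemma 1 gives (11).

6\. (*Part C*) Since $f(Q,\underline K)\le D^*<D$, there is a point $x$ with $\rho>Q$ and $f(\rho,\underline K)\le D$. For the constant disturbance $d=f(\rho,\underline K)\hat x$, the state $(x,0,\underline K)$ is an equilibrium. ∎

**Remark 2.** Adding $-\omega_c\times\bar p$ to (6) cancels the gyroscopic term in (3), as well as the corresponding term of the thrust (1). Theorem 2 and Lemma 1 then apply with $W=0$ on any orbit. For $U\ge6k\overline K$, parts (B) and (C) show that $D^*$ is the supremum of the disturbance levels at which all solutions settle. For $D<D^*$, items 2 and 3 of Lemma 1 show that the worst value of $\limsup|\bar q|$ is exactly $\sigma D/(2k\overline K^2)$.

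**Remark 3.** The linear dependence on $|\bar q(t_0)|$ in part (A) is optimal for (2) when $U<\infty$ and $\omega_c\neq0$ is constant. In that case $\omega$ is constant, and (3) gives $|\frac d{dt}(v-\omega\times x)|\le U+D$ for any controller with $|\bar u|\le U$. Starting from $v=0$ and $x\perp\omega$, reaching a fixed bounded set takes at least $(|\omega|\,|\bar q(t_0)|-\mathrm{const})/(U+D)$.

## 4. Application and Results

This section converts the analysis into bounds for the mission data of [1]. All numbers are evaluations of proved formulas. No simulation is used.

### 4.1. Total Thrust

The level $U$ limits $\bar u$, whereas the thrust (1) also contains compensation terms. The energy (19) bounds these terms on a prescribed set of initial states.

**Corollary 1.** *Consider (2), (6), (7) with $D=0$ and $U\le D^*$, and let*
$$L=\max\{\rho(t_0),Q\}+\frac{|v(t_0)|^2}{2U}.$$
*Suppose that $g$ has Lipschitz constant $\Gamma>0$ within distance $L$ of the reference. Then, for all $t\ge t_0$,*
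$$|\bar q|\le L,\qquad|u-u^d|\le U+\Gamma L+\frac{W^2U}{2\Gamma}.$$

*Proof.* We have $f=U$ for $\rho\ge Q$, and $0\le f\le U$ everywhere. Since $P\ge0$, the energy $H$ is nonincreasing from $t_0$ onwards. Hence $|v|^2/2+U\rho\le UL$. By (1),
$$|u-u^d|\le U+W|v|+\Gamma\rho\le U+\Gamma L+W|v|-\frac{\Gamma|v|^2}{2U}.$$
Maximizing over $|v|$ completes the proof. ∎

### 4.2. Mission Parameters

In SI units, [1] uses $k=5\times10^{-3}/\sqrt3$, $\sigma=k/5$, $\overline K=0.2$, a thrust limit of $5\times10^{-6}$, and initial position errors up to $0.5$. We take $W=1.1\times10^{-3}$ and $\Gamma=2.5\times10^{-6}$, as appropriate at 550 km altitude. The threshold tabulated in [1] would give $\underline K=0.5>\overline K$. We therefore choose $\underline K=0.05$, for which $Q=2\sqrt3\sigma/\underline K$ is 4 cm.

*Accuracy.* The bound asserted in [1] equals 10 mm, with no disturbance and no input limit. For the radial law with no input limit, Theorem 2(B) applies to every $D\le2.7\times10^{-4}$ and gives $\limsup|\bar q|\le2.52\,D$. For $D=10^{-6}$ this is about 2.5 μm.

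*Low thrust.* Take $U=2.5\times10^{-6}$ and $D=0$. Let the initial error be at most 0.5 m and at rest in the local frame, so that $|v(t_0)|\le5.5\times10^{-4}$. Theorem 2(A) gives convergence to zero. Corollary 1 gives $|\bar q|\le0.561$ m and $|u-u^d|\le4.51\times10^{-6}$ throughout. The thrust limit is thus respected whenever $|u^d|\le4.9\times10^{-7}$.

*Componentwise law.* With no input limit and $D\le10^{-6}$, conditions (14) hold for a threshold of 7 cm. Our results do not decide whether this law converges globally with the 4 cm threshold.

## 5. Conclusions

The componentwise AB-SMC can alternate between its two phases forever. Under explicit limits on the frame rate and the disturbance, a threshold that scales with the control gain prevents this. The radial law needs no condition on its gains or threshold: in the undisturbed error model it converges globally for any input limit and any bounded frame rate, and it tolerates small disturbances. With a large enough input limit and the gyroscopic term cancelled, its disturbance margin and worst-case accuracy are known exactly.

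The margin $D_0$ for an arbitrary input limit is explicit, but we do not claim that it is sharp. The bound on total thrust is regional. Sampling, measurement noise and minimum thrust levels are not covered by the analysis.
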